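# The Conversion of Ideal Prediction Strategies and the Legendre Transformation

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive complexity can be viewed as the loss of an ideal, uncomputable predictor. We ask whether an algorithm can turn an ideal predictor for one game, given as a black box, into an ideal predictor for another. To every mixable binary game we attach a number $\kappa\in[1,\infty]$, the ratio of the extreme values of the normalised second derivative of its Legendre transform. Our main result is that conversion cannot increase $\kappa$.

A game can be converted into all games exactly when $\kappa=\infty$, and obtained from all games exactly when it is logarithmic. A dense chain of games lies in between. Thus an ideal square-loss forecaster can be converted into an ideal compressor, but not conversely. The proof identifies $1/\kappa$ as the exact threshold in a diagonalisation problem. If the algorithm may depend on the black box, all games become equivalent.

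**Keywords:** Predictive Complexity, Mixability, Medvedev Reducibility.

## 1 Introduction

This paper is about the strategies that attain predictive complexity. Kalnishkan and Vovk use such a strategy in the proof of Theorem 1 of [KV00], noting that it may be uncomputable. They also show that complexity determines its game through the Legendre transformation. We ask whether the *computational power* of these strategies depends on the game too. In Section 2, we call a strategy ideal if its loss exceeds complexity by $o(n)$, and we define converters between games.

In Section 3, we introduce the curvature ratio $\kappa$ and study the iterated Legendre transformation. In Section 4, we turn to the existence of converters. Subsect. 4.1 constructs them in three cases (Theorem 1). Subsect. 4.2 shows that there is no converter to a game with a larger $\kappa$, even if the given strategy is within $O(\ln n)$ of complexity and a small linear error is tolerated in the output (Theorem 2). This follows from an exact computational description of $\kappa$ (Theorem 3). In Section 5, we show that the obstruction disappears if the algorithm may depend on the strategy (Theorem 4), and that $O(\ln n)$ cannot be replaced by $o(\ln n)$.

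The closest earlier work is by Greenberg, Miller and Nies [GMN19] and concerns, in our terms, the logarithmic game. They prove that attaining its complexity up to a constant requires an oracle of PA degree, while computing a compression function for prefix complexity does not. We borrow two of their ideas and indicate where.

The numerator and denominator of $\kappa$ are the fundamentality and mixability constants of [Vovk15]. That paper compares the notions of randomness given by different losses and finds the logarithmic one the most demanding. In our comparison the logarithmic game is strictly the weakest. Known ways of serving several losses with one forecaster either bound expected loss under a computable source [Hut01] or compete with experts whose predictions are visible [CV09, LLR26]. They do not give the conversions considered here.

## 2 Definitions

Let $\mathbb B=\{0,1\}$, and let $\Lambda$ be the empty string. Inequalities between vectors, maxima of several vectors, and exponentials of vectors are coordinatewise. For $p\in[0,1]$ and $v\in\mathbb R^2$, put $\langle p,v\rangle=(1-p)v_0+pv_1$.

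Following [KV00], a *generalised game* is given by its set of superpredictions $S\subseteq(-\infty,+\infty]^2$. This set is non-empty, bounded below, closed upwards, and equal to the closure of $S\cap\mathbb R^2$. The game is *mixable* if $\{e^{-\theta\mathbf s}:\mathbf s\in S\}$ is convex for some $\theta>0$. A *superloss process* is an upper semicomputable function $L$ on $\mathbb B^*$ such that

$$L(\Lambda)=0,\qquad \bigl(L(x0)-L(x),\,L(x1)-L(x)\bigr)\in S\quad\text{for all }x. \tag{1}$$

*Predictive complexity* $\mathcal K$ is a superloss process that is least up to an additive constant. The *entropy* is the continuous concave function

$$H(p)=\inf\{\langle p,\mathbf s\rangle:\mathbf s\in S\cap\mathbb R^2\},\qquad p\in[0,1].$$

From now on, a *game* $\mathfrak G$ is a mixable generalised game whose entropy is computable and not affine. (An affine entropy means that one prediction is best for both outcomes.) Complexity exists for every such game ([VW98]; [KV00, Proposition 2]). Objects belonging to a second game $\widehat{\mathfrak G}$ carry hats.

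The *logarithmic game* has $S=\{\mathbf s:e^{-s_0}+e^{-s_1}\le1\}$, and its entropy $H_{\log}$ is Shannon's. The *square-loss game* has $H(p)=p(1-p)$.

We identify a strategy with its cumulative loss. A *strategy* is any function $L:\mathbb B^*\to\mathbb Q$ satisfying (1), computable or not. Rational values are no restriction, since adding a number from $(1-2^{1-|x|},\,1-2^{-|x|})$ to each $L(x)$, $x\ne\Lambda$, preserves (1). The *regret* of $L$ is

$$R_L(n)=\max_{|x|=n}\,\bigl(L(x)-\mathcal K(x)\bigr)^+ .$$

A strategy is *ideal* if $R_L(n)=o(n)$. Rounding $\mathcal K$ gives an example.

**Definition 1.** A *converter* from $\mathfrak G$ to $\widehat{\mathfrak G}$ is an algorithm which, given any ideal strategy for $\mathfrak G$ as an oracle, computes an ideal strategy for $\widehat{\mathfrak G}$. If one exists, we write $\mathfrak G\succeq\widehat{\mathfrak G}$.

This is Medvedev reducibility between the sets of ideal strategies. The converter may query strings of any length, and its running time is unrestricted.

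## 3 The Legendre Transformation

### 3.1 The Curvature Ratio.

At the points $p\in(0,1)$ where $H''$ exists, let

$$\eta(p)=\frac{1}{p(1-p)\,|H''(p)|}\in(0,\infty].$$

Put

$$a=\inf_p\eta(p),\qquad b=\sup_p\eta(p),\qquad \kappa=b/a .$$

We call $\kappa$ the *curvature ratio*. If $S\cap\mathbb R^2$ is the epigraph of $f$ and $f^*$ is its Legendre transform, then $H(p)=-pf^*(t)$, where $t=(p-1)/p$ [KV00, Theorem 4]. Differentiating twice gives $1/\eta(p)=t(t-1)(f^*)''(t)$, so

$$\kappa=\frac{\sup_{t<0}\;t(t-1)(f^*)''(t)}{\inf_{t<0}\;t(t-1)(f^*)''(t)}.$$

The logarithmic game has $\kappa=1$, and the square-loss game has $\kappa=\infty$. The logarithmic loss plus $c$ times the square loss has $\kappa=1+c/2$.

Let $\mathrm{KL}(q,p)$ be the Kullback–Leibler divergence between Bernoulli distributions. We use the Gibbs formula

$$\max_q\Bigl(\langle q,h\rangle-\tfrac1\theta\mathrm{KL}(q,p)\Bigr)=M^p_\theta(h):=\tfrac1\theta\ln\langle p,e^{\theta h}\rangle . \tag{2}$$

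The next lemma is a form of the known differential criterion of mixability. See [ERW12] and [KV00, Corollary 1], where the inequality is printed in the reverse direction. We include a proof because we assume no smoothness.

**Lemma 1.** *The derivative $H'$ exists and is locally Lipschitz on $(0,1)$, and $0<a<\infty$. The function $H_{\log}-aH$ is concave. If $b<\infty$, so is $bH-H_{\log}$.*

*Proof.* Take $\theta$ from the definition of mixability. Let $p\in(0,1)$, and let $\mathbf s$ attain $H(p)$. The function $\langle p,\ln u\rangle$ attains its maximum over the convex set $e^{-\theta S}$ at $e^{-\theta\mathbf s}$. The first-order condition gives $M^p_\theta(\mathbf s-\mathbf s')\le0$ for all $\mathbf s'\in S\cap\mathbb R^2$. By (2),

$$\theta H(q)\ge\theta\langle q,\mathbf s\rangle-\mathrm{KL}(q,p),$$

with equality at $q=p$. So $H_{\log}-\theta H$ has an affine majorant touching it at each $p$, and is concave. Since $H$ is concave too, $H'$ exists and is locally Lipschitz, and $\eta\ge\theta$. The remaining claims follow because $H'$ is the integral of $H''$ and is not constant. □

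If $b<\infty$, it follows that $H$ has infinite slopes at both endpoints. Hence every game with a bounded loss function has $\kappa=\infty$. If $\kappa=1$, then $H-H_{\log}/a$ is affine, so the game is logarithmic up to scaling and shift.

### 3.2 The Iterated Transformation.

Transforming the entropy back, we obtain the computable function

$$\varphi(v)=\max_{p\in[0,1]}\bigl(H(p)+\langle p,v\rangle\bigr),\qquad v\in\mathbb R^2 .$$

A point $\mathbf s\in\mathbb R^2$ belongs to $S$ if and only if $\varphi(-\mathbf s)\le0$. For $v\in\mathbb R^{\mathbb B^n}$, define $\Phi_0(v)=v$ and

$$\Phi_n(v)=\varphi\bigl(\Phi_{n-1}(v(0\,\cdot)),\ \Phi_{n-1}(v(1\,\cdot))\bigr).$$

The function $\Phi_n$ is monotone and commutes with adding constants, so it is 1-Lipschitz in the maximum norm. Fix an integer $\bar H\ge\max|H|$. Induction shows that

$$\bigl|\Phi_n(v)-\max_xv(x)\bigr|\le n\bar H,\qquad \Phi_n(-L)\le0 \tag{3}$$

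for every real-valued $L$ satisfying (1), including $\mathcal K$. Here and below, a function on $\mathbb B^*$ is restricted to $\mathbb B^n$ when it is an argument of $\Phi_n$.

For any finite number of variables, let

$$\ell_\theta(v)=\tfrac1\theta\ln\sum_xe^{\theta v(x)},\qquad \ell_\infty(v)=\max_xv(x).$$

In the logarithmic game, $\Phi_n=\ell_1$.

**Example 1.** For $1\le\rho<\infty$, let $\mathfrak P_\rho$ have the superpredictions

$$e^{-s_0}+\bigl(e^{-\rho s_0}+e^{-\rho s_1}\bigr)^{1/\rho}\le1 .$$

It is mixable with $\theta=1$, its entropy is computable if $\rho$ is, and $\varphi(v)=\ell_1(v_0,\ell_\rho(v_0,v_1))$.

Put $F(z)=\varphi(0,z)$, $g(z)=\ell_\rho(0,z)$, $r=g'$ and $w=e^g/(1+e^g)$. At the point $p=F'(z)=wr$ we have

$$\eta=\frac{F''}{F'(1-F')}=\frac{(1-w)r+\rho(1-r)}{(1-w)r+(1-r)}\in[1,\rho].$$

As $z\to-\infty$, we have $r\to0$ and so $\eta\to\rho$. As $z\to+\infty$, we have $1-w\sim e^{-z}$ and $1-r\sim e^{-\rho z}$, so $\eta\to1$. Thus $\kappa=\rho$, and $\eta$ takes every value in $(1,\rho)$.

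The following lemma expresses what is called $a$-convexity and $b$-concavity in the theory of Banach lattices [LT79].

**Lemma 2.** *Write $\Phi=\Phi_n$.*

*(i) If $0<\theta\le a$ and $e^{\theta w}\le\sum_ie^{\theta v_i}$, with a finite or countable sum, then $e^{\theta\Phi(w)}\le\sum_ie^{\theta\Phi(v_i)}$.*

*(ii) If $b<\infty$ and $w_1,\dots,w_N\ge v$, then*

$$e^{a\Phi(\max_iw_i)}\le e^{a\Phi(v)}+\sum_{i=1}^N\bigl(e^{b\Phi(w_i)}-e^{b\Phi(v)}\bigr)^{1/\kappa}.$$

*Proof.* We first show that for every $w$ there is a distribution $Q$ on $\mathbb B^n$ such that, for all $h$,

$$\tfrac1\theta\ln\mathbf E_Qe^{\theta h}\le\Phi(w+h)-\Phi(w)\le\tfrac1b\ln\mathbf E_Qe^{bh}. \tag{4}$$

The right inequality is claimed only for $b<\infty$.

Let $n=1$, and let $Q$ be given by a maximiser $p$ in the definition of $\varphi(w)$. If $p\in\{0,1\}$, then $b=\infty$ and the left inequality is immediate. Otherwise

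$$\varphi(w+h)-\varphi(w)=\max_q\bigl(\langle q,h\rangle-D(q,p)\bigr),$$

where $D(q,p)=H(p)+H'(p)(q-p)-H(q)$. Lemma 1 gives $\mathrm{KL}/b\le D\le\mathrm{KL}/\theta$, and (4) follows from (2). For general $n$, use induction, taking the maximisers at the nodes of the tree as the conditional probabilities of $Q$.

To obtain (i), exponentiate the left inequality with $h=v_i-w$ and sum over $i$.

For (ii), we may assume $w_i>v$ by continuity. Define $d_i$ by $e^{ad_i}=e^{aw_i}-e^{av}$. Since $b\ge a$, we have $e^{bv}+e^{bd_i}\le e^{bw_i}$. Apply the right inequality at $w_i$, with $h=v-w_i$ and with $h=d_i-w_i$. Adding the exponentiated results gives

$$e^{b\Phi(v)}+e^{b\Phi(d_i)}\le e^{b\Phi(w_i)}.$$

It remains to apply (i) to the inequality $e^{a\max_iw_i}\le e^{av}+\sum_ie^{ad_i}$. □

We use the standard mixing construction [VW98] in the following form.

**Lemma 3.** *(i) There is an algorithm which, given oracle access to vectors $v_{n,j}\in\mathbb R^{\mathbb B^n}$ for $n,j\ge1$, computes a strategy $L$ such that*

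$$L(x)\le\Phi_n(v_{n,j})-v_{n,j}(x)+C_0\ln(2nj)\qquad(x\in\mathbb B^n).$$

*The constant $C_0$ depends only on the game.*

*(ii) If vectors $v_n\in\mathbb R^{\mathbb B^n}$ are uniformly lower semicomputable and $\Phi_n(v_n)\le0$, then $\mathcal K(x)\le-v_n(x)+O(\ln 2n)$ for $x\in\mathbb B^n$.*

*Proof.* In (i), subtract $\Phi_n(v_{n,j})$ from $v_{n,j}$. In (ii), put $v_{n,j}=v_n$. Now $\Phi_n(v_{n,j})\le0$ in both cases. Let

$$V_{n,j}(y)=\begin{cases}\Phi_{n-|y|}(v_{n,j}(y\,\cdot)),&|y|\le n,\\ v_{n,j}(y_1\dots y_n)-(|y|-n)\bar H,&|y|>n.\end{cases}$$

Each of these functions satisfies $V(\Lambda)\le0$ and $V(y)\ge\varphi(V(y0),V(y1))$, and hence $V(y)\le|y|\bar H$. Choose a rational $\theta\in(0,a]$. By Lemma 2(i), the same inequalities hold for

$$V=\frac1\theta\ln\sum_{n,j}\frac{e^{\theta V_{n,j}}}{n(n+1)j(j+1)} .$$

After $V(\Lambda)$ is reset to $0$, the function $-V$ satisfies (1). In case (i), the series converges effectively, and we round $-V$ to a strategy. In case (ii), $-V$ is a superloss process. □

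We also apply (i) to finite lists of vectors, repeating the last one. We apply (ii) to vectors given on a decidable set of lengths, using $-\mathcal K$ at the other lengths.

### 3.3 Expressible Functions.

We will imitate one trial of a game by many trials of another. A *pattern* of depth $m$ over a finite set $X$ consists of maps $\pi:\mathbb B^m\to X$ and $c:\mathbb B^m\to\mathbb R$. It computes the function

$$F(v)=\Phi_m(v\circ\pi+c),\qquad v\in\mathbb R^X .$$

The pattern is *rational* if $c$ is rational-valued, and *onto* if $\pi$ is. A function is *expressible* in the game if it is a limit of such functions, uniformly on all of $\mathbb R^X$.

Rational patterns suffice for this approximation. A pattern whose function is at a bounded distance from $\ell_\infty$ is necessarily onto.

Expressible functions are closed under uniform limits, adding constants, and substitution. For substitution, attach the inner patterns to the leaves of the outer one. Their depths can first be equalised, since $\varphi(t,t)=t+\max H$.

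**Lemma 4.** *The functions $\ell_a$ and $\ell_b$ of two variables are expressible. If $b<\infty$, so is $\ell_\theta$ for every $\theta\in[a,b]$.*

*Proof.* First consider $\eta=\eta(p)$ for some $p$. Let $\mathbf s$ be given by $\langle q,\mathbf s\rangle=H(p)+H'(p)(q-p)$, and put

$$\varphi_p(h)=\varphi(h-\mathbf s)=\max_q\bigl(\langle q,h\rangle-D(q,p)\bigr).$$

Take $0<\eta_-<\eta<\eta_+<\infty$. If $\eta=\infty$, take $\eta_+=\infty$ instead, and read means of order $\infty$ as maxima. There is $\delta>0$ such that

$$M^p_{\eta_-}(h)\le\varphi_p(h)\le M^p_{\eta_+}(h)\qquad\text{whenever }|h_1-h_0|\le\delta. \tag{5}$$

Indeed, $D(q,p)/\mathrm{KL}(q,p)\to1/\eta$ as $q\to p$. The maximiser in (2) tends to $p$ as $h_1-h_0\to0$, which gives the left inequality. If $\eta<\infty$, the convex function $D(\cdot,p)$ is positive away from $p$, so the maximiser for $\varphi_p$ also tends to $p$. This gives the right inequality, which is trivial for $\eta=\infty$.

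Let $\Psi_m$ be the $m$-fold iterate of $\varphi_p$, so that $\Psi_m(g)=\Phi_m(g+c)$ with $c(y)=-\sum_is_{y_i}$. Suppose that $g$ changes by at most $\delta$ when one bit is flipped. Then the two arguments of $\varphi_p$ at any node differ by at most $\delta$, and (5) gives

$$\tfrac1{\eta_-}\ln\mathbf Ee^{\eta_-g}\le\Psi_m(g)\le\tfrac1{\eta_+}\ln\mathbf Ee^{\eta_+g}, \tag{6}$$

where the expectation is over $m$ Bernoulli trials with parameter $p$.

Let $\pi(y)=1$ if $y$ contains more than $mp$ ones, and $\pi(y)=0$ otherwise. For fixed $v\in\mathbb R^2$, the vector $v\circ\pi$ is a step function of the number of ones. Apply (6) to its greatest $\delta$-Lipschitz minorant and its least $\delta$-Lipschitz majorant. These lie between $v_0$ and $v_1$, and differ from the step only within a bounded distance of $mp$. By the central limit theorem, both converge in distribution to a fair choice between $v_0$ and $v_1$. Letting $m\to\infty$ and then $\eta_\pm\to\eta$, we get

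$$F_m(v):=\Psi_m(v\circ\pi)+(\ln2)/\eta\ \longrightarrow\ \ell_\eta(v).$$

The $F_m$ are 1-Lipschitz and commute with adding constants. So the convergence is uniform on every strip where $|v_1-v_0|$ is bounded.

To pass to the whole plane, use the expressible functions

$$g_0(v)=\varphi(v_0,v_1-R)-H(0),\qquad g_1(v)=\varphi(v_0-R,v_1)-H(1).$$

Since $|g_0-g_1|\le R+4\bar H$, the functions $F_m(g_0,g_1)$ converge uniformly to $\ell_\eta(g_0,g_1)$. Continuity of $H$ gives $\varphi(0,z)\to H(0)$ and $\varphi(z,0)\to H(1)$ as $z\to-\infty$. Therefore, uniformly over $v$ with $\max(v_0,v_1)=0$,

$$v_\omega\le g_\omega(v)\le\max(v_\omega,-R/2)+o(1)\qquad(\omega\in\mathbb B,\ R\to\infty).$$

Hence $\ell_\eta(g_0,g_1)\to\ell_\eta$ uniformly, and $\ell_\eta$ is expressible.

Since $\ell_\theta(v)=\max_p(H_{\log}(p)/\theta+\langle p,v\rangle)$, we have $|\ell_\theta-\ell_{\theta'}|\le|1/\theta-1/\theta'|\ln2$. So $\ell_a$ and $\ell_b$ are expressible.

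Finally, let $b<\infty$. The expressible function $\ell_a(v_0,\ell_b(v_0,v_1))$ is the function $\varphi$ of $\mathfrak P_\kappa$ scaled by $1/a$. The $\eta$ of that scaled game takes every value in $(a,b)$. The argument above did not use computability, so it applies to that game, and substitution completes the proof. □

A strategy can be read through a pattern as follows.

**Lemma 5.** *Let $(\pi_n,c_n)$ be a computable sequence of rational patterns onto sets $X_n$, with strictly increasing depths $m_n=O(n)$, computing functions $F_n$. For a strategy $L$, put*

$$v_n^L(x)=\min\{-L(y)-c_n(y):\pi_n(y)=x\}.$$

*Then $F_n(v_n^L)\le0$. If vectors $v_n\in\mathbb R^{X_n}$ are uniformly lower semicomputable and $F_n(v_n)\le0$, then*

$$v_n^L\ge v_n-R_L(m_n)-O(\ln2n).$$

*Proof.* The first claim follows from $v_n^L\circ\pi_n+c_n\le-L$ and (3). For the second, apply Lemma 3(ii) to the vectors $v_n\circ\pi_n+c_n$. □

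## 4 The Existence of Converters

### 4.1 Sufficient Conditions.

**Theorem 1.** *We have $\mathfrak G\succeq\widehat{\mathfrak G}$ in each of the following cases:*

1. *$\hat\kappa=1$;*
2. *$\kappa=\infty$;*
3. *$\widehat{\mathfrak G}=\mathfrak P_\rho$ for a computable $\rho\le\kappa$.*

All three cases rest on one construction.

**Lemma 6.** *If $v\mapsto\lambda\hat\varphi(v/\lambda)$ is expressible in $\mathfrak G$ for some $\lambda>0$, then $\mathfrak G\succeq\widehat{\mathfrak G}$.*

*Proof.* Enumerate all pairs $(F^j,\lambda_j)$ consisting of a rational pattern onto $\mathbb B$ and a positive rational. The $n$-fold iterate $F^j_n$ of $F^j$ is computed by a pattern onto $\mathbb B^n$. Given $L$, the converter forms the vectors $v_n^L$ of Lemma 5 for each $j$. It passes $v_{n,j}=v_n^L/\lambda_j$ to Lemma 3(i) for $\widehat{\mathfrak G}$.

Let $L$ be ideal, and let $\varepsilon>0$ be rational. The function $\lambda\hat\varphi(v/\lambda)=\max_p(\lambda\widehat H(p)+\langle p,v\rangle)$ is continuous in $\lambda$, uniformly in $v$. Hence some $j$ satisfies $|F^j(\lambda_jv)/\lambda_j-\hat\varphi(v)|\le\varepsilon$ for all $v$. Iterating,

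$$\bigl|F_n^j(\lambda_jv)/\lambda_j-\widehat\Phi_n(v)\bigr|\le\varepsilon n .$$

Lemma 5, applied with $v_n=\lambda_j(-\widehat{\mathcal K}-\varepsilon n)$, gives

$$\widehat\Phi_n(v_{n,j})\le\varepsilon n,\qquad v_{n,j}\ge-\widehat{\mathcal K}-\varepsilon n-o(n).$$

The output therefore has regret at most $2\varepsilon n+o(n)$. It does not depend on $\varepsilon$, so it is ideal. □

*Proof of Theorem 1.* In each case we check the hypothesis of Lemma 6 using Lemma 4.

In case 1, $\hat\varphi(v)=\ell_{\hat a}(v+c)$ for some $c\in\mathbb R^2$. Take $\lambda=\hat a/a$.

In case 2, consider $N(u)=\exp\bigl(\hat a\,\hat\varphi(\hat a^{-1}\ln u)\bigr)$ on $(0,\infty)^2$. It is homogeneous and monotone, and it is subadditive by Lemma 2(i). By (3), it is within constant factors of $u_0+u_1$. So it is the maximum of a bounded family of non-negative linear forms. Passing to a finite net, we approximate it within any factor $1+\varepsilon$ by a maximum of finitely many positive linear forms. For $\lambda=\hat a/a$, the function

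$$\lambda\hat\varphi(v/\lambda)=\tfrac1a\ln N(e^{av})$$

is thus a uniform limit of functions $\max_i\ell_a(v+c_i)$. These are expressible because $\ell_b$ is the maximum.

In case 3, we may assume $b<\infty$. For $\lambda=1/a$ we obtain $\ell_a(v_0,\ell_{\rho a}(v_0,v_1))$, and $\rho a\in[a,b]$. □

### 4.2 A Necessary Condition.

**Theorem 2.** *If $\mathfrak G\succeq\widehat{\mathfrak G}$, then $\kappa\ge\hat\kappa$. Moreover, if $\kappa<\hat\kappa$, there is $\varepsilon>0$ such that no algorithm turns every strategy for $\mathfrak G$ with regret $O(\ln n)$ into a strategy for $\widehat{\mathfrak G}$ with regret at most $\varepsilon n$ for all large $n$.*

For the proof, we measure a game by a task that does not mention prediction. Let $\alpha>0$ be rational. A function $g$ on non-empty strings is an *$\alpha$-escape* if $g(z)$ is a string of length $\lceil\alpha|z|\rceil$ and every partial computable function agrees with $g$ at only finitely many points. The latter condition says that the conditional Kolmogorov complexity of $g(z)$ given $z$ tends to infinity.

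**Theorem 3.** *(i) If $\alpha>1/\kappa$, there are $\varepsilon>0$ and an algorithm that computes an $\alpha$-escape from every strategy with $R_L(n)\le\varepsilon n$ for all large $n$.*

*(ii) If $\alpha\le1/\kappa$, no algorithm computes an $\alpha$-escape from every strategy with $R_L(n)=O(\ln n)$.*

*Proof of (i).* The number $\delta=\frac15(\alpha/a-1/b)\ln2$ is positive. Let $l=\lceil\alpha n\rceil$ and $X_n=\mathbb B^n\times\mathbb B^l$. For $v\in\mathbb R^{X_n}$, define $\Theta_n(v)$ by applying $\ell_a$ to each row $v(z,\cdot)$ and then $\ell_b$ to the $2^n$ results.

The function $\Theta_n$ consists of $n$ levels of the two-variable $\ell_b$ and $l$ levels of the two-variable $\ell_a$. Replace these two functions by fixed, sufficiently accurate rational patterns. This gives a sequence as in Lemma 5 with $|F_n-\Theta_n|\le\delta n$.

For $z\in\mathbb B^n$, let $g(z)$ be the first $y$ that minimises $v_n^L(z,y)$. Since $\Theta_n(v_n^L)\le\delta n$ and a row has $2^l$ entries,

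$$v_n^L(z,g(z))\le\delta n-\frac{\alpha n\ln2}{a}. \tag{7}$$

Let $\psi$ be partial computable. Choose rationals $M\ge(\ln2)/a$ and $r$ with $\delta<r-(\ln2)/b<2\delta$. Put

$$v_n(z,y)=\begin{cases}-rn-M,&\text{if }\psi(z)=y,\\-rn-M-Ml,&\text{otherwise.}\end{cases}$$

These vectors are uniformly lower semicomputable. On each row $\ell_a$ is at most $-rn$, so $F_n(v_n)\le-rn+(n\ln2)/b+\delta n\le0$. If $g(z)=\psi(z)$, Lemma 5 gives

$$v_n^L(z,g(z))\ge-rn-R_L(m_n)-O(\ln2n).$$

Together with (7), this implies $2\delta n\le R_L(m_n)+O(\ln2n)$. Choose $\varepsilon$ so that $\varepsilon m_n\le\delta n$ for all $n$. Then $g(z)=\psi(z)$ is impossible for large $n$. □

For part (ii), we approximate complexity by integers. Let $k(x)=\lfloor\mathcal K(x)\rfloor+1$. Fix uniformly computable integer functions $k_0\ge k_1\ge\dots$ converging pointwise to $k$, with $|k_s(x)|\le C|x|$ for $x\ne\Lambda$. By (3), $\Phi_n(-k_s)\le0$.

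We classify finite oracles by their answers and combine several of them into one, as in [GMN19, Proposition 2.5]; compare [Joc89]. Here the number of possible answers is unbounded, and a single attempt at diagonalisation may fail. We therefore make repeated attempts and use Lemma 2(ii) to charge each failure to a bounded potential.

*Proof of (ii).* Here $b<\infty$. Choose an integer $C_1$ such that

$$r(n):=C_1\ln(n+1)\ge\tfrac1a\ln\bigl(1+2(bn^3)^{1/\kappa}\bigr)\qquad(n\ge1).$$

For each $n$, compute a finite set $T_n$ of integer vectors on $\mathbb B^n$ that contains every $t\le k_0$ with $\Phi_n(-t)\le r(n)$, and contains only vectors with $\Phi_n(-t)\le r(n)+1$. This is possible because (3) bounds the entries from below.

A *table* is a sequence $(t_1,t_2,\dots)$ with $t_n\in T_n$, and a *segment* is a finite initial part of a table. Either is *correct* if each of its members satisfies $t_n\le k$. By Lemma 3(i), a correct table uniformly computes a strategy with regret $O(\ln n)$. So it suffices to refute the existence of an algorithm $\Gamma$ that computes an $\alpha$-escape from every correct table.

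Suppose $\Gamma$ exists. We construct a partial computable $\psi$. Effectively assign to the segments pairwise disjoint infinite decidable sets of positive integers. For a segment $\sigma$ of length $d$, list as $z_1,z_2,\dots$ all strings whose lengths are assigned to $\sigma$, and put $\gamma_j=2^{-|z_j|}$. Then

$$\sum_j\gamma_j=\infty,\qquad N_j:=2^{\lceil\alpha|z_j|\rceil}\le2\gamma_j^{-1/\kappa}. \tag{8}$$

Run the following procedure for all $\sigma$ in parallel. It keeps a stage number $s$, initially $0$, and its round $j$ has three steps.

1. Search, increasing $s$ if necessary, for $D>d$ with the following property. For every segment $\tau$ of length $D$ that extends $\sigma$ and has $\tau_n\le k_s$ for $d<n\le D$, the computation $\Gamma^\tau(z_j)$ halts without queries beyond $\tau$ and returns one of the $N_j$ strings of the required length. Let $A_y$ be the set of these segments that return $y$.

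2. Consider tuples $u=(u_{d+1},\dots,u_D)$ of integer vectors. Say that $u$ *blocks* $y$ if no $\tau\in A_y$ satisfies $\tau_n\le u_n$ for all $d<n\le D$. Say that $u$ is *cheap* if, for all these $n$,
$$u_n\le k_s,\qquad\Phi_n(-u_n)\le\min\bigl(0,\ \Phi_n(-k_s)+\gamma_jn^3\bigr).$$
Find a string $y$ of the required length that no cheap tuple blocks, and set $\psi(z_j)=y$.

3. Wait for $s'>s$ such that $k_{s'}$ blocks $y$. Replace $s$ by $s'$ and start the next round.

Assume that $\sigma$ is correct. Step 1 terminates by compactness: every table extending $\sigma$ either violates some bound $t_n\le k_s$ with $n>d$, or is correct and makes $\Gamma$ halt.

For Step 2, suppose that each $y$ is blocked by a cheap tuple $u^y$. Extend $\sigma$ by the vectors $\tau_n=\min_yu_n^y$. Apply Lemma 2(ii) with $v=-k_s$ and $w_y=-u_n^y$. Since $e^{bt}$ is $b$-Lipschitz for $t\le0$, (8) gives

$$e^{a\Phi_n(-\tau_n)}\le1+N_j(b\gamma_jn^3)^{1/\kappa}\le1+2(bn^3)^{1/\kappa}.$$

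Thus $\tau$ is a segment, and it belongs to some $A_y$. But $\tau_n\le u_n^y$ for $d<n\le D$, so $u^y$ does not block $y$. This contradiction shows that a suitable $y$ exists. It can also be found: cheap tuples lie in an explicit finite set by (3), blocking is decidable, and failure to be cheap is semidecidable.

Now consider the potential

$$P(s)=\sum_{n\ge1}n^{-3}\Phi_n(-k_s).$$

It is finite and non-positive, and each term is non-decreasing in $s$. If Step 3 terminates, then $k_{s'}$ is not cheap. As $k_{s'}\le k_s$ and $\Phi_n(-k_{s'})\le0$, some $n$ must satisfy $\Phi_n(-k_{s'})>\Phi_n(-k_s)+\gamma_jn^3$. Hence $P(s')>P(s)+\gamma_j$. By (8), this cannot happen in every round.

So in some round Step 3 waits forever. Then $k$ does not block $y$, and some correct segment $\tau$ properly extending $\sigma$ satisfies $\Gamma^\tau(z_j)=\psi(z_j)$.

Start from the empty segment and make such extensions repeatedly. We obtain a correct table on which $\Gamma$ agrees with $\psi$ at infinitely many points, a contradiction. □

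*Proof of Theorem 2.* If $\kappa<\hat\kappa$, choose a rational $\alpha$ with $1/\hat\kappa<\alpha\le1/\kappa$. Take $\varepsilon$ and the algorithm given by Theorem 3(i) for $\widehat{\mathfrak G}$. Composing it with the supposed conversion contradicts Theorem 3(ii) for $\mathfrak G$. □

**Corollary 1.**

*(i) A game can be converted to every game if and only if $\kappa=\infty$. In particular, all games with bounded losses can be converted to one another.*

*(ii) Every game can be converted to $\mathfrak G$ if and only if $\mathfrak G$ is logarithmic up to scaling and shift.*

*(iii) For computable $\rho\ge1$, we have $\mathfrak G\succeq\mathfrak P_\rho$ if and only if $\kappa\ge\rho$. So the games $\mathfrak P_\rho$ form a dense, strictly increasing chain.*

*Proof.* Sufficiency is Theorem 1. For necessity, apply Theorem 2 with the square-loss game, the logarithmic game and $\mathfrak P_\rho$, respectively. □

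**Remark 1.** We do not know whether $\kappa\ge\hat\kappa$ is sufficient for all pairs of games with $1<\hat\kappa\le\kappa<\infty$.

## 5 Other Kinds of Conversion

### 5.1 Non-uniform Conversion.

Definition 1 asks for one algorithm that works for all ideal strategies. If the algorithm may depend on the strategy (Muchnik reducibility), the hierarchy collapses.

**Theorem 4.** *For any two games there is an algorithm $\Gamma$ such that, for every ideal strategy $L$ for $\mathfrak G$, either $\Gamma^L$ is an ideal strategy for $\widehat{\mathfrak G}$ or $L$ computes the halting problem. In both cases $L$ computes an ideal strategy for $\widehat{\mathfrak G}$.*

The division into two cases follows [GMN19, Proposition 2.8]. The additional difficulty here is that a regret of $o(n)$ confines us to strings of length $O(n)$, while a strategy for $n$ trials takes exponentially many bits to describe. We spread the description over many strings with a Reed–Solomon code.

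*Proof.* By Theorem 1, we may assume that $\mathfrak G$ is logarithmic. Let $\hat k_s$ be the integer approximations for $\widehat{\mathfrak G}$. Their restrictions to $\mathbb B^n$ lie in the set $U_n$ of integer vectors with entries in $[-Cn,Cn]$. We may ignore finitely many $n$.

Identify $\mathbb B^{2n}$ with the field of $q=4^n$ elements, and identify $\mathbb B^n$ and the integers in $[-Cn,Cn]$ with subsets of this field. Interpolate each $t\in U_n$ by a polynomial of degree less than $2^n$, and let $A_t\subseteq\mathbb B^{4n}$ be its graph. Each graph has $q$ points, and distinct graphs share fewer than $2^n$ points. Put

$$w(t)=q\min_{y\in A_t}e^{-L(y)}.$$

The algorithm $\Gamma$ lists $U_n$ as $t_{n,1},t_{n,2},\dots$ in order of non-increasing $w$. It applies Lemma 3(i) for $\widehat{\mathfrak G}$ to the vectors $-t_{n,j}$. Call the output $\widehat L$.

For $j\le2^n$, the first $j$ graphs cover at least $jq-j^22^n/2\ge jq/2$ points. Since $\sum_{|y|=4n}e^{-L(y)}\le1$, it follows that, for all $j$,

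$$w(t_{n,j})\le2/\min(j,2^n). \tag{9}$$

If program number $i\ge1$ halts, let $s(i)$ be its running time and let $t^i_n$ be the restriction of $\hat k_{s(i)}$ to $\mathbb B^n$. The function

$$2^{-4n-1}+\sum_{i\text{ halts}}2^{-i-1}q^{-1}\,\mathbf 1[y\in A_{t_n^i}]$$

is lower semicomputable and has sum at most $1$ over $y\in\mathbb B^{4n}$. Apply Lemma 3(ii) to its logarithm. As $L$ is ideal, we get $w(t_n^i)\ge2^{-i-o(n)}$, uniformly in $i$.

Fix a rational $\delta\in(0,1/2)$. By (9), for all large $n$ and all halting $i\le\delta n$, the position of $t_n^i$ in the list is at most $2^{2\delta n}$. Hence there is $n_0$ such that

$$\widehat L(x)\le\hat k_{s(i)}(x)+2\widehat C_0\delta n \tag{10}$$

whenever $|x|=n\ge n_0$, $i\le\delta n$, and program $i$ halts.

Suppose that $\widehat L$ is not ideal. Then for some rational $\varepsilon>0$ there are arbitrarily long $x$ with $\widehat L(x)>\hat k(x)+\varepsilon|x|$. Choose $\delta$ with $2\widehat C_0\delta\le\varepsilon$. Given $i$, use $L$ to search for $x$ and $s$ such that

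$$|x|\ge\max(n_0,i/\delta),\qquad\widehat L(x)>\hat k_s(x)+\varepsilon|x|.$$

The search succeeds. If program $i$ halts, (10) gives $\hat k_{s(i)}(x)>\hat k_s(x)$, and so $s(i)<s$. Thus $L$ computes the halting problem. It then computes $\hat k$ and, by Lemma 3(i), an ideal strategy for $\widehat{\mathfrak G}$. □

**Corollary 2.** *Some oracle that is not of PA degree computes an ideal strategy for every game.*

*Proof.* By [GMN19, Section 3], there is an integer function $f$, not of PA degree, that does not exceed prefix complexity and satisfies $\sum_x2^{-f(x)}\le1$. By the coding theorem, $f(x)\ln2$ exceeds logarithmic complexity by at most $O(\ln|x|)$. Lemma 3(i), applied to $-f\ln2$, gives an ideal logarithmic strategy. Now apply Theorem 4. □

### 5.2 Strategies with Sublogarithmic Regret.

The term $O(\ln n)$ in Theorem 2 cannot in general be reduced to $o(\ln n)$.

**Proposition 1.** *For every game $\widehat{\mathfrak G}$, one algorithm turns all logarithmic strategies with regret $o(\ln n)$ into ideal strategies for $\widehat{\mathfrak G}$.*

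*Proof.* Give the vectors of $U_n$ codes of a fixed length. Let $y_n$ be the concatenation of the codes of the successive distinct restrictions of $\hat k_s$ to $\mathbb B^n$. There are at most $2Cn2^n+1$ of these, so $2^n\le|y_n|\le2^{cn}$ for a constant $c$. The function

$$\sum_n\frac{\mathbf 1[y\text{ is a prefix of }y_n]}{n(n+1)}$$

is a lower semicomputable semimeasure on the binary tree. So the logarithmic complexity of $y_n$ is $O(\ln n)$, and the given strategy has $L(y_n)=o(n)$.

Compute a set $U_n'\subseteq U_n$ that contains every $t\in U_n$ with $\widehat\Phi_n(-t)\le0$ and only vectors with $\widehat\Phi_n(-t)\le1$. To decode a string, take its longest initial run of codes that describes a decreasing sequence in $U_n'$, and return the last vector. If the run is empty, return $\hat k_0$. Every extension of $y_n$ decodes to a vector $t\le\hat k$ with $\widehat\Phi_n(-t)\le1$.

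For $i=1,2,\dots$, list the decodings of the maximal strings in $\{y:|y|\le2^{cn},\ L(y)\le i\}$. These strings form an antichain, so there are at most $e^i$ of them for each $i$. An extension of $y_n$ occurs for some $i=o(n)$, and hence at a position $j\le e^{i+1}=e^{o(n)}$. Lemma 3(i), applied to the negatives of the listed vectors, gives an ideal strategy. □
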